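\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\alg}{{\tt M$^2$FDP}}

\begin{document}
\title{Convergence of Differentially-Private Multi-Tier Federated Learning: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trusted edge servers reduce the noise that federated learning needs for differential privacy, but the noise is hard to track through many tiers. Chen, Lin, Han and Brinton state a non-convex convergence theorem for their multi-tier algorithm \alg{}. We show that this theorem is false as stated, so it has no proof at its stated strength. We then give a short, self-contained proof of a corrected theorem under the same hypotheses. The correction changes the coefficient of the initial loss and restores a squared gradient bound in the privacy term. We prove that both changes are necessary, and the rest of the bound is kept or improved. The proof measures device drift in a norm that averaging cannot increase, which reduces the whole hierarchy to one scalar. With a different step size, it also gives $\mathcal O(1/\sqrt T)$ convergence to a finite stationarity gap.
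\end{abstract}

\section{Introduction}

\noindent Federated learning (FL) keeps data on edge devices, and differential privacy (DP) limits what the transmitted models reveal. When several tiers of servers lie between the devices and the cloud, a trusted server can average its inputs before adding noise, and it then needs less noise. The \alg{} algorithm of Chen, Lin, Han and Brinton~\cite{chen} applies this idea to networks of any depth.

Their main result, \cite[Theorem~1]{chen}, bounds the average squared gradient of the global loss. Its proof expands the iterates into nested sums over the tiers, separates the noise by tier, and carries the resulting expression through both the drift estimate and the descent estimate. This leads to our question:
\begin{center}
\textbf{\textit{How much of the hierarchy does a convergence proof need to see, and which bound does it give?}}
\end{center}

\textbf{Related Works}: Noise injection at trusted intermediate nodes was proposed in~\cite{hdp}. The closest work to ours is~\cite{chen}. Its extended version~\cite{chenlong} announces the same rate and adds a control algorithm. Our comparisons refer to the arXiv text of~\cite{chen}, and we know of no independent proof or earlier correction of its theorem.

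Several of our tools are standard. Following the mean of the device models, with drift controlled by a gradient bound, comes from the analysis of local SGD~\cite{stich,yu}. Hierarchical versions without privacy appear in~\cite{castiglia,wang}. Our descent step adapts the one for biased SGD~\cite[Lemma~2]{biased}, a paper that also uses the Huber loss as a test case. Our count of the noise variance is a recursive form of the count in the appendix of~\cite{chen}. We prove every estimate that we use.

\textbf{Main contributions}:
\begin{itemize}
\item We refute \cite[Theorem~1]{chen} by a one-dimensional convex example, run at the largest permitted step size (Sec.~\ref{sec:example}).
\item We prove a corrected theorem for the same networks, trust patterns, schedules and step sizes (Sec.~\ref{sec:analysis}). The proof consists of one induction on the tree, one estimate for a training round, and a telescoping sum. It needs no nested sums and no separation of the noise by tier.
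\item We show that both corrections are forced, and that the intended $\mathcal O(1/\sqrt T)$ rate holds for another step size, with a different gap (Corollary~\ref{cor}).
\end{itemize}

\section{Preliminaries and System Model}
\noindent We recall from~\cite{chen} the network (Sec.~\ref{ssec:net}) and the learning task (Sec.~\ref{ssec:ml}).

\subsection{Multi-Tier Network Model}\label{ssec:net}
\textbf{Architecture}: The network is a rooted tree with layers $\mathcal S_0,\dots,\mathcal S_L$. The root is the cloud, the leaves $\mathcal S_L$ are the devices, and all other nodes are edge servers. Let $s_l$ be the least number of children of a node in $\mathcal S_l$, and put $P_l=\prod_{r=l}^{L-1}s_r$. Empty products equal $1$.

\textbf{Trust}: Every node is \emph{secure} or \emph{insecure}. Devices count as secure and the cloud as insecure. The parent of an insecure node is insecure.

\subsection{Machine Learning Model}\label{ssec:ml}
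Device $j$ has an empirical loss $F_j:\mathbb R^M\to\mathbb R$. Give the cloud weight $1$, and let every node divide its weight equally among its children. With $\pi_c$ the weight of node $c$, the global loss is
\[
\textstyle F=\sum_{j\in\mathcal S_L}\pi_jF_j .
\]
We write $F^*$ for its minimum and $\Phi=F(w^{(1)})-F^*$ for the suboptimality of the initial model. For nonnegative losses, $\Phi\le F(w^{(1)})$.

\section{The \alg{} Methodology}
\noindent We next describe the training procedure of~\cite{chen} (Sec.~\ref{ssec:train}) and its noise levels (Sec.~\ref{ssec:dp}).

\subsection{Training and Aggregations}\label{ssec:train}
There are $T$ rounds. In round $t$, all devices start from the global model $w^{(t)}$ and take $K^t\ge1$ local steps. We abbreviate $K=K^{\max}=\max_tK^t$ and $K^{\min}=\min_tK^t$.

\textbf{Local step}: Device $j$ replaces its model $x_j$ by $x_j-\eta^tg_j$. Here $g_j$ is the gradient at $x_j$ on a fresh uniform mini-batch containing a fraction $q$ of its data.

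\textbf{Aggregation to layer $l$}: Models travel up to layer $l$, each node averaging the messages of its children. A sender adds fresh independent noise exactly when it is secure and its parent is insecure. Each node of $\mathcal S_l$ then returns its average to the devices below it.

\textbf{Schedule}: A local step may be followed by one aggregation to a layer $l\in[1,L-1]$, according to an arbitrary fixed schedule. The round ends with an aggregation to layer $0$, whose result is $w^{(t+1)}$.

\subsection{DP Mechanism}\label{ssec:dp}
At given iterates, changing one record changes $K^t$ gradients of one device by at most $2G$ each, where $G$ is the gradient bound below. That device has weight at most $1/P_l$ in an average at layer $l$. Accordingly, \cite{chen} calibrates to the sensitivity $2\eta^tK^tG/P_l$ and applies the moments accountant~\cite{abadi} over $KT$ releases. The noise added by a node of layer $l$ in round $t$ is $\mathcal N(0,\sigma_{l,t}^2I_M)$, where
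\begin{equation}\label{eq:calib}
\sigma_{l,t}=\alpha_l\,\frac{2\eta^tK^tG}{P_l}\cdot\frac{q\sqrt{KT\log(1/\delta)}}{\epsilon}.
\end{equation}
Here $(\epsilon,\delta)$ is the privacy target and the $\alpha_l>0$ are constants. We take \eqref{eq:calib} as part of the definition of the algorithm and study only convergence. Our upper bounds also hold for smaller variances.

\section{Convergence Analysis}\label{sec:analysis}
\subsection{Analysis Assumptions}
The assumptions are those of~\cite{chen}.

\begin{assumption}[SGD noise]\label{as:sgd}
Given the past, the error $g_j-\nabla F_j(x_j)$, which has mean zero by uniform sampling, has second moment at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Loss functions]\label{as:loss}
Every stochastic gradient satisfies $\|g_j\|\le G$, and every $\nabla F_j$ is $\beta$-Lipschitz.
\end{assumption}

\subsection{Preliminary Quantities}
For $1\le l\le L$, let $p_l^{\min}$ and $p_l^{\max}$ be the least and greatest fraction of secure children of an insecure node in $\mathcal S_{l-1}$. Both are $1$ if there is no such node. Thus $p_L^{\min}=p_L^{\max}=1$, and we set $p_0^{\min}=0$. The network quantities of~\cite{chen} can be written as
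\begin{gather*}
\mathcal A_l=\frac{p_l^{\max}\alpha_l^2}{P_l^2},\qquad
\mathcal B_l=\sum_{m=l}^{L-1}\mathcal A_m\prod_{r=l}^{m-1}\frac{1-p_r^{\min}}{s_r},\\
\mathcal C_l=\alpha_L^2\prod_{r=l}^{L-1}\frac{1-p_r^{\min}}{s_r}.
\end{gather*}
We need only the sum $H_l=\mathcal B_l+\mathcal C_l$, which obeys
\begin{equation}\label{eq:rec}
H_L=\mathcal A_L,\qquad H_l=\mathcal A_l+(1-p_l^{\min})\frac{H_{l+1}}{s_l}.
\end{equation}
The hierarchy enters our bounds through the scalar
\begin{equation}\label{eq:omega}
\Omega=\frac{16MK^4q^2\log(1/\delta)}{\epsilon^2}\max_{1\le l\le L}\frac{(1-p_{l-1}^{\min})^2H_l}{s_{l-1}}.
\end{equation}
The quantity to be bounded is
\[
\textstyle\Psi_T=\frac1T\sum_{t=1}^T\E\|\nabla F(w^{(t)})\|^2 .
\]

\subsection{General Convergence Behavior of \alg{}}
Theorem~1 of~\cite{chen} concerns the step sizes
\begin{equation}\label{eq:step}
\eta^t=\frac{\gamma}{\sqrt{t+1}},\qquad 0<\gamma\le\frac1\beta\min\Big\{\frac1K,\frac1T\Big\}.
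\end{equation}
It asserts that
\begin{equation}\label{eq:claim}
\Psi_T\le(\mathrm a_1)+(\mathrm a_2)+(\mathrm b),
\end{equation}
where
\begin{align*}
(\mathrm a_1)&=\frac{2\beta F(w^{(1)})}{\sqrt{T+1}},\qquad
(\mathrm a_2)=\frac{K\big(G^2(1+\frac1\beta)+\sigma^2\big)}{T},\\
(\mathrm b)&=\frac{8LMK^4q^2\log(1/\delta)}{\epsilon^2}\\
&\qquad\times\sum_{l=1}^L(1-p_{l-1}^{\min})^2(\mathcal A_l+\mathcal B_l+\mathcal C_l).
\end{align*}
The expectation in $\Psi_T$ is implicit in~\cite{chen}. An almost sure bound would imply \eqref{eq:claim}, so the next result refutes either reading.

\begin{proposition}\label{prop}
Inequality \eqref{eq:claim} is false. For each $T\ge100$, some instance satisfies Assumptions~\ref{as:sgd} and~\ref{as:loss} with $\beta=G=1$, uses the largest $\gamma$ in \eqref{eq:step}, and has
\[
\Psi_T\ge0.9,\qquad(\mathrm a_1)+(\mathrm a_2)+(\mathrm b)\le0.2 .
\]
\end{proposition}

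The failure comes from the last step of the proof in~\cite{chen}. Averaging gives the decrease of $F$ in round $t$ the coefficient $2/(T\eta^tK^t)$, and this is replaced by $2\beta/\sqrt{T+1}$. Such a replacement needs a lower bound on the step size, whereas \eqref{eq:step} is an upper bound. One step earlier, a factor $G^2$ is lost from the privacy term. Our main result repairs these two points.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:sgd} and~\ref{as:loss} and condition \eqref{eq:step} hold, and put
\[
\theta=\min\Big\{1,\ \frac{\sqrt{T+1}}{\beta\gamma K^{\min}T}\Big\}.
\]
Then
\begin{equation}\label{eq:main}
\Psi_T\le\theta\Big(2\beta\Phi+\frac{K(G^2+\sigma^2)}{T}+G^2\Omega\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:fixed}
\Psi_T\le2\beta\theta\Phi+(\mathrm a_2)+G^2\,(\mathrm b).
\end{equation}
\end{theorem}

Compared with \eqref{eq:claim}, the bound \eqref{eq:fixed} has $\theta$ in place of $1/\sqrt{T+1}$ and a factor $G^2$ on $(\mathrm b)$. Sec.~\ref{ssec:forced} shows that neither change can be avoided. The dependence on trust and subnet sizes described in~\cite{chen} survives. It is sharper in \eqref{eq:main}, which has a maximum over the tiers in place of $L$ times their sum.

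If $K^{\min}\le\sqrt{T+1}$, then $\theta=1$ and the first term does not decay. The reason is that the steps in \eqref{eq:step} add up to at most $2K/(\beta\sqrt T)$, so for fixed $K$ a longer run makes less progress. Another step size restores sublinear convergence.

\begin{corollary}\label{cor}
Under Assumptions~\ref{as:sgd} and~\ref{as:loss}, the step sizes $\eta^t=1/\big(\beta K^t(2\sqrt T+T\sqrt\Omega)\big)$ give
\[
\Psi_T\le\frac{4\beta\Phi+G^2+\sigma^2}{\sqrt T}+(2\beta\Phi+G^2)\sqrt\Omega .
\]
\end{corollary}

This gap does not depend on $T$. It scales as $\sqrt{M\log(1/\delta)}/\epsilon$, as is familiar, up to logarithms, from private non-convex SGD on one machine~\cite{zhang}. Theorem~\ref{thm} and Corollary~\ref{cor} are proved in the appendix.

\section{Evaluation on an Explicit Instance}\label{sec:example}
\subsection{Setup}
Take $L=2$ and $M=1$, with one secure edge server and $s$ devices. Let $K^t=K$, use no local aggregations, and fix any $q,\epsilon,\delta,\alpha_l$. Give every data point the Huber loss
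\[
\phi(w)=\begin{cases}w^2/2,&|w|\le1,\\ |w|-1/2,&|w|>1.\end{cases}
\]
Then $F=\phi$, $F^*=0$, $\beta=G=1$ and $\sigma=0$. Since $p_1^{\min}=1$,
\[
(\mathrm b)=\frac{32K^4q^2\alpha_1^2\log(1/\delta)}{\epsilon^2s^2},
\]
which tends to $0$ as $s\to\infty$. Use \eqref{eq:step} and start from $w^{(1)}=1+S$, where
\[
\textstyle S=K\sum_{t<T}\eta^t\le2\gamma K(\sqrt T-1).
\]
Thus $2F(w^{(1)})=2\Phi=1+2S$.

The only noise in round $t$ is the one added by the edge server. Let $Z_t$ be the sum of these noises before round $t$. By \eqref{eq:calib} and $\sum_t(\eta^t)^2\le1/(2T)$, we have $\E Z_t^2\le(\mathrm b)/16$. A local step lowers the model by at most $\eta^t$, so $w^{(t)}\ge1+Z_t$ for $t\le T$. As $\phi'$ is nondecreasing and $1$-Lipschitz, $\phi'(w^{(t)})\ge1-|Z_t|$. The inequality $x^2\ge2x-1$ now gives
\begin{equation}\label{eq:lower}
\Psi_T\ge1-2\max_{t\le T}\E|Z_t|\ge1-\tfrac12\sqrt{(\mathrm b)}.
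\end{equation}

\subsection{Comparison to the Published Bound}
\begin{proof}[Proof of Proposition~\ref{prop}]
Let $K=1$ and $\gamma=1/T$, and choose $s$ so that $(\mathrm b)\le0.04$. Then $\Psi_T\ge0.9$ by \eqref{eq:lower}. For $T\ge100$ we have $S\le0.2$, so $(\mathrm a_1)\le0.14$, while $(\mathrm a_2)=2/T\le0.02$.
\end{proof}

The example also works with any smaller noise variance. Because $G=1$, restoring $G^2$ alone does not rescue \eqref{eq:claim}. Because $F\ge0$, the example also refutes the version in the appendix of~\cite{chen}, which has $\E[F(w^{(1)})-F(w^{(T+1)})]$ in place of $F(w^{(1)})$.

\subsection{Necessity of the Two Corrections}\label{ssec:forced}
\subsubsection{The Coefficient $\theta$}
Suppose that, for $K^t=K$, \eqref{eq:fixed} holds with some coefficient $\theta'=\theta'(T,K,\beta\gamma)$ in place of $\theta$. Letting $s\to\infty$ in \eqref{eq:lower} gives
\[
\theta'\ge\frac{1-2K/T}{1+2S}.
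\]
Since $\sqrt T-1\le T/\sqrt{T+1}$, we have $S\le2/\theta$, and so $1+2S\le5/\theta$. Hence $\theta'\ge\theta/10$ whenever $T\ge4K$, for every permitted $\gamma$. For fixed $K$ and $T\to\infty$ we have $S\le2K/\sqrt T\to0$, so $\theta'\ge1-o(1)$. In this limit, even the constant in the first term of \eqref{eq:fixed} is optimal.

\subsubsection{The Factor $G^2$}
Use the loss $\lambda\phi$ with $\lambda\ge1$, so that $\beta=G=\lambda$. Take $K=1$, $T=10$, $\gamma=1/(10\lambda)$ and $w^{(1)}=0$. Neither \eqref{eq:calib} nor $(\mathrm b)$ depends on $\lambda$. Choose $\epsilon$ so small that every $\sigma_{1,t}\ge2$. The noise density is then below $1/4$, so $|w^{(t)}|\ge1$ with probability at least $1/2$ for each $t\ge2$. Therefore $\Psi_T\ge0.45\lambda^2$, while $\Phi=0$ and $(\mathrm a_2)\le0.2\lambda^2$. The privacy term must thus grow at least in proportion to $G^2$.

\section{Conclusion}
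\noindent The convergence bound stated for \alg{} in~\cite{chen} does not hold. It becomes true, under unchanged hypotheses, after two necessary corrections. The corrected bound has a short proof because every aggregation, whatever its tier, is an average plus a centered noise whose size is controlled by one scalar. The same proof gives sublinear convergence to a finite gap once the step size is chosen to match that scalar.

\begin{thebibliography}{10}
\bibitem{chen} E.~Chen, F.~P.-C. Lin, D.-J. Han, and C.~G. Brinton, ``Differentially-private multi-tier federated learning,'' arXiv:2401.11592; also in \emph{Proc. IEEE ICC}, 2025.
\bibitem{hdp} V.~Chandrasekaran, S.~Banerjee, D.~Perino, and N.~Kourtellis, ``Hierarchical federated learning with privacy,'' preprint, 2022.
\bibitem{chenlong} E.~Chen, F.~P.-C. Lin, D.-J. Han, and C.~G. Brinton, ``Differentially-private multi-tier federated learning: A formal analysis and evaluation,'' arXiv:2502.02877, 2025.
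\bibitem{stich} S.~U. Stich, ``Local SGD converges fast and communicates little,'' arXiv:1805.09767, 2018.
\bibitem{yu} H.~Yu, S.~Yang, and S.~Zhu, ``Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning,'' in \emph{Proc. AAAI}, 2019.
\bibitem{castiglia} T.~Castiglia, A.~Das, and S.~Patterson, ``Multi-level local SGD for heterogeneous hierarchical networks,'' arXiv:2007.13819, 2020.
\bibitem{wang} J.~Wang, S.~Wang, R.-R. Chen, and M.~Ji, ``Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD,'' arXiv:2010.12998, 2020.
\bibitem{biased} A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{abadi} M.~Abadi \emph{et al.}, ``Deep learning with differential privacy,'' in \emph{Proc. ACM CCS}, 2016.
\bibitem{zhang} J.~Zhang, K.~Zheng, W.~Mou, and L.~Wang, ``Efficient private ERM for smooth objectives,'' arXiv:1703.09947, 2017.
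\end{thebibliography}

\onecolumn
\appendix
\section*{Notation used in the Proofs}
\noindent We write $\mu_t=\beta\eta^tK^t$ for the normalized length of round $t$, and $\rms{X}=(\E\|X\|^2)^{1/2}$ for a random vector $X$. During an aggregation of device models $x_i$, node $c$ computes
\begin{equation}\label{eq:agg}
\sum_{\text{devices }i\text{ below }c}\frac{\pi_i}{\pi_c}\,x_i\;+\;z_c .
\end{equation}
The weights $\pi_i/\pi_c$ sum to $1$. The vector $z_c$ is a fixed linear combination of the fresh noises added strictly below $c$, so it has mean zero given the past.

\subsection{Proof of Theorem~\ref{thm} and Corollary~\ref{cor}}
Lemma~\ref{lem:round} below shows that, whenever $\mu_t\le3/4$,
\begin{equation}\label{eq:round}
\mu_t\,\E\|\nabla F(w^{(t)})\|^2+2\beta\,\E\big[F(w^{(t+1)})-F(w^{(t)})\big]\le e_t,
\end{equation}
where
\[
e_t=\frac{\mu_t^3G^2}{2}+2(\beta\eta^t)^2K^t\sigma^2+\frac{G^2\Omega T}{8K^3}\Big(3(K-1)^2\mu_t^3+4(K+1)\mu_t^2\Big).
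\]
Summing over the first $n$ rounds gives, for $0\le n\le T$,
\begin{equation}\label{eq:tel}
\sum_{t=1}^n\mu_t\,\E\|\nabla F(w^{(t)})\|^2+2\beta\,\E\big[F(w^{(n+1)})-F^*\big]\le R:=2\beta\Phi+\sum_{t=1}^Te_t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm}]
By \eqref{eq:step}, $\beta\gamma\le1/T$ and $\beta\gamma K\le\min\{1,K/T\}$. So $\mu_t\le1/\sqrt2<3/4$, and since $\sum_{t\ge1}(t+1)^{-3/2}\le2$,
\[
\sum_{t=1}^T(\beta\eta^t)^2\le\frac1{2T},\qquad\sum_{t=1}^T\mu_t^2\le\frac{K^2}{2T},\qquad\sum_{t=1}^T\mu_t^3\le\frac{2K}T .
\]
Therefore
\[
R\le2\beta\Phi+\frac{K(G^2+\sigma^2)}T+G^2\Omega\,\frac{3(K-1)^2+K(K+1)}{4K^2},
\]
and the last fraction is at most $1$.

Both terms on the left of \eqref{eq:tel} are nonnegative, and each one bounds $\Psi_T$. The first, with $n=T$ and $\mu_t\ge\beta\gamma K^{\min}/\sqrt{T+1}$, gives $\Psi_T\le R\sqrt{T+1}/(\beta\gamma K^{\min}T)$. The second gives $\Psi_T\le R$, because smoothness implies
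\[
F^*\le F\big(w-\nabla F(w)/\beta\big)\le F(w)-\|\nabla F(w)\|^2/(2\beta).
\]
Hence $\Psi_T\le\theta R$, which proves \eqref{eq:main}. Inequality \eqref{eq:fixed} follows from $\theta\le1$ and $\Omega\le(\mathrm b)$. The latter holds for $L\ge2$ because $16\le8L$, and for $L=1$ because then $\mathcal A_1=H_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Now $\mu_t=\mu:=1/(2\sqrt T+T\sqrt\Omega)\le1/2$ for all $t$, so $e_t\le\mu^2(G^2+2\sigma^2+G^2\Omega T)$. By \eqref{eq:tel} with $n=T$,
\[
\Psi_T\le\frac{2\beta\Phi}{\mu T}+\mu(G^2+2\sigma^2)+\mu TG^2\Omega .
\]
It remains to use $1/(\mu T)=2/\sqrt T+\sqrt\Omega$, $\mu\le1/(2\sqrt T)$ and $\mu T\sqrt\Omega\le1$.
\end{proof}

\subsection{Lemmas}
The first lemma is the only step that uses the trust pattern or the number of tiers.

\begin{lemma}[One aggregation]\label{lem:noise}
Define $\tau\ge0$ by $\beta^2\tau^2=\mu_t^2G^2\Omega T/(4K^3)$. For $1\le l\le L$, an aggregation to layer $l-1$ in round $t$ satisfies
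\[
\sum_{c\in\mathcal S_{l-1}}\pi_c\rms{z_c}\le\tau .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:calib}, a noise added at layer $l$ has second moment $\nu\alpha_l^2/P_l^2$, where $\nu=4(\eta^tK^tG)^2KTMq^2\log(1/\delta)/\epsilon^2$. If $c$ is secure, so are all its descendants, and $z_c=0$. For insecure $c\in\mathcal S_{l-1}$, we show by downward induction on $l$ that $\rms{z_c}^2\le\nu H_l/s_{l-1}$. The node $c$ averages at least $s_{l-1}$ independent centered noises. These are a fresh one from each secure child and $z_i$ from each insecure child $i$. So, by \eqref{eq:rec},
\[
\rms{z_c}^2\le\frac{\nu}{s_{l-1}}\Big(p_l^{\max}\frac{\alpha_l^2}{P_l^2}+(1-p_l^{\min})\frac{H_{l+1}}{s_l}\Big)=\frac{\nu H_l}{s_{l-1}},
\]
where the second summand is absent in the base case $l=L$.

The insecure nodes of $\mathcal S_{l-1}$ have total weight at most $1-p_{l-1}^{\min}$. For $l=1$ this is trivial, and for $l\ge2$ no parent passes a larger fraction of its weight to insecure children. The sum in the lemma is therefore at most $(1-p_{l-1}^{\min})\sqrt{\nu H_l/s_{l-1}}$, which is at most $\tau$ by \eqref{eq:omega}.
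\end{proof}

\begin{lemma}[One round]\label{lem:round}
Under Assumptions~\ref{as:sgd} and~\ref{as:loss}, inequality \eqref{eq:round} holds whenever $\mu_t\le3/4$.
\end{lemma}

\begin{proof}
Condition on everything before round $t$. Write $w=w^{(t)}$, $u=\nabla F(w)$, $\eta=\eta^t$ and $\mu=\mu_t$. Let $x_j^k$ be the model of device $j$ just before its $k$th step, let $g_j^k$ be its stochastic gradient there, and set
\[
h=\frac1{K^t}\sum_{k=1}^{K^t}\sum_j\pi_j\nabla F_j(x_j^k),\qquad\bar h=\E h .
\]

\emph{Drift.} The quantity $\sum_j\pi_j\rms{x_j-w}$ starts at $0$. By the triangle inequality, a local step raises it by at most $\eta G$, and the averaging in \eqref{eq:agg} does not raise it. By Lemma~\ref{lem:noise}, the noise in \eqref{eq:agg} raises it by at most $\tau$. So it is at most $(k-1)(\eta G+\tau)$ before step $k$. Using smoothness, averaging over $k$, and applying $(x+y)^2/4\le x^2/3+y^2$, we get
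\begin{equation}\label{eq:bias}
\rms{h-u}^2\le\Big(\frac{\beta(K^t-1)(\eta G+\tau)}2\Big)^2\le\frac{\mu^2G^2}3+(K-1)^2\beta^2\tau^2 .
\end{equation}

\emph{Mean.} The averaging in \eqref{eq:agg} preserves $\sum_j\pi_jx_j$. Hence $w^{(t+1)}=w-(\mu/\beta)h+\xi$, where $\xi$ is the sum of the $K^t$ sampling errors $-\eta\sum_j\pi_j(g_j^k-\nabla F_j(x_j^k))$ and of at most $K+1$ aggregation noises $\sum_c\pi_cz_c$. Each of these terms has mean zero given the earlier ones, so $\E\xi=0$ and the terms are orthogonal. Assumption~\ref{as:sgd} and Lemma~\ref{lem:noise} then give
\begin{equation}\label{eq:var}
\rms{\xi}^2\le K^t\eta^2\sigma^2+(K+1)\tau^2 .
\end{equation}

\emph{Descent.} Apply the $\beta$-smoothness of $F$, and split $w^{(t+1)}-w$ into its mean and its centered part:
\begin{align*}
2\beta\,\E\big[F(w^{(t+1)})-F(w)\big]
&\le-2\mu\langle u,\bar h\rangle+\mu^2\|\bar h\|^2+\rms{\beta\xi-\mu(h-\bar h)}^2\\
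&\le-\mu\|u\|^2+\mu\|\bar h-u\|^2+2\mu^2\rms{h-\bar h}^2+2\beta^2\rms{\xi}^2\\
&\le-\mu\|u\|^2+\tfrac32\mu\rms{h-u}^2+2\beta^2\rms{\xi}^2 .
\end{align*}
The second line uses $\mu^2\le\mu$ and $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$, so it allows $h$ and $\xi$ to be correlated. The third uses $2\mu\le3/2$ and $\|\bar h-u\|^2+\rms{h-\bar h}^2=\rms{h-u}^2$. Substituting \eqref{eq:bias}, \eqref{eq:var} and the value of $\beta^2\tau^2$, and then averaging over the past, yields \eqref{eq:round}.
\end{proof}

\end{document}
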